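\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\col}{\operatorname{col}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{Distributed event-triggered aggregative optimization with an asymptotically minimal number of broadcasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many broadcasts a network of continuous-time agents needs to solve an aggregative optimization problem at an exponential rate. For a convex global cost with a local error bound, an event-triggered algorithm with finite-bit messages is designed. It converges exponentially from every initial state, on every strongly connected digraph $\G$ and for every prescribed inter-event time, without knowing any constant of the costs. If the local gradients have H\"older smoothness $k>1$ near the optimum, any prescribed rate is attained with $\gamma(\G)\log_kT+O(1)$ broadcasts up to time $T$, whereas earlier event-triggered schemes guarantee $O(T)$. Here $\gamma(\G)$ is a combinatorial constant between $N-1$ and $2(N-1)$ for $N$ agents. A lower bound with the same leading term is proved for all protocols with polynomially long messages, even if they use randomness, silence and the time slots of events to convey information. The lower bound already holds for price-based energy management.

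\medskip\noindent\textit{Key words:} Aggregative optimization; event-triggered communication; communication complexity.
\end{abstract}

\section{Introduction}
In many networks, the cost of an agent depends on the other agents only through an average. For instance, a distributed energy resource (DER) that generates the power $x_i$ has the net cost
\begin{equation}\label{ex}
f_i(x_i,\sigma)=c_i(x_i)-(\pi_0-\pi_1\sigma)x_i,
\end{equation}
where $c_i$ is private, $\sigma$ is the mean generation, and $\pi_0-\pi_1\sigma$ is the price, with $\pi_1>0$. Minimizing the sum of such costs is an aggregative optimization problem in the sense of \cite{Li}. Linear convergence is known for gradient tracking \cite{Li} and for its quantized and accelerated versions \cite{ChenLiang,Liu}. A continuous-time law for nonconvex costs was given in \cite{CMN}.

Cai, Xiao, Wei and Wang \cite{Cai} introduced event-triggered communication into this problem. Their main theorem asserts exponential convergence and a positive lower bound on the inter-event times. It concerns an undirected graph and requires a sufficiently large separation of time scales and sufficiently slowly decaying thresholds. The resulting guarantee is $O(T)$ broadcasts on $[0,T]$, and the relation between the number of events and the convergence rate was left open. Event-triggered methods for consensus optimization likewise come with a minimum inter-event time or with the absence of Zeno behavior \cite{CNMN,Kia,Xu}. The lack of sharper guarantees is discussed in \cite{Nowzari}.

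Newton-type methods suggest that far less communication may suffice. The closest result is \cite{ZYB}, where a strongly convex consensus problem is solved to accuracy $\epsilon$ in $O(\log\log(1/\epsilon))$ iterations by flooding gradients and Hessians, given the convexity and smoothness constants. Aggregation of third derivatives is used in \cite{Zhang3}. Doubly logarithmic lower bounds are known for oracle calls \cite{ASS}, but they do not apply to agents who may send arbitrary descriptions of their costs. The bounds of \cite{Alistarh,TL} allow arbitrary messages, but they count bits and not events. This paper makes three contributions.

(i) The conclusions of \cite{Cai} are obtained by a new algorithm globally, on directed graphs, with finite-bit messages, and with no smallness condition on any parameter. The minimum inter-event time is chosen by the designer.

(ii) Under smoothness of order $k>1$, exponential convergence at any prescribed rate is achieved with $\gamma(\G)\log_kT+O(1)$ broadcasts. The message size does not depend on the dimensions of the decisions, and the local Hessians may be singular or indefinite.

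(iii) This count is shown to be optimal, including its leading constant, for every strongly connected digraph and every $k>1$. For $k=1$, a logarithmic count is shown to be impossible. Thus the question left in \cite{Cai} is answered to leading order for smooth costs.

Several ingredients are borrowed. They are the exponential threshold \cite{Cai,Seyboth}, higher-order Taylor iterations \cite{Traub}, the combination of Newton steps with exact finite-time aggregation \cite{ZYB}, and restarts on expanding boxes \cite{HFChen}. The lower bound adapts the pointer-chasing argument of \cite{NW} to networks, and the constant $\gamma(\G)$ is in the spirit of perpetual gossiping \cite{LR}.

Section \ref{sec2} states the problem and defines $\gamma(\G)$. Section \ref{sec3} contains the algorithm and both bounds. Section \ref{sec4} applies them to DERs, and Section \ref{sec5} concludes.

Notations: $\|\cdot\|$ is the Euclidean or spectral norm, $\col$ stacks vectors, and $A^\dagger$ is the pseudoinverse of $A$. The map $\Pi_\ell$ clips every coordinate to $[-\ell,\ell]$. The gradient of $f_i$ in its second argument is $\nabla_2f_i$. The letters $c$ and $C$ denote positive constants that may change from line to line. Entropy and mutual information are measured in nats.

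\section{Problem formulation}\label{sec2}
The agents $\mathcal I=\{1,\dots,N\}$, $N\ge2$, are the nodes of a strongly connected digraph $\G$. A broadcast is received by all out-neighbors of its sender, and $E(T)$ denotes the total number of broadcasts in $[0,T]$. Agent $i$ has the dynamics $\dot x_i=u_i\in\mathbb R^{n_i}$. It alone knows the functions $f_i:\mathbb R^{n_i}\times\mathbb R^m\to\mathbb R$ and $\phi_i:\mathbb R^{n_i}\to\mathbb R^m$. The decision $x=\col(x_1,\dots,x_N)$ is to be steered to the solution of
\begin{equation}\label{op}
\min_x\ f(x)=\sum_{i=1}^Nf_i(x_i,\sigma(x)),\qquad \sigma(x)=\frac1N\sum_{i=1}^N\phi_i(x_i).
\end{equation}

\begin{assum}\label{as1}
The functions $f_i$ and $\phi_i$ have locally Lipschitz first derivatives.
\end{assum}

\begin{assum}\label{as2}
The function $f$ is convex and has a minimizer $x^*$. For some $\mu>0$, $\|\nabla f(x)\|\ge\mu\|x-x^*\|$ in a neighborhood of $x^*$.
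\end{assum}

For real $k\ge1$, let $d=\lceil k\rceil$ and $\alpha=k-d+1\in(0,1]$. A function is called \emph{$k$-smooth} if it is $d$ times differentiable and its $d$-th derivative is locally $\alpha$-H\"older. Thus $k=1$ means a locally Lipschitz gradient, and $k=2$ means a locally Lipschitz Hessian. Problem \eqref{op} is called $k$-smooth if every $f_i$ is $k$-smooth near $(x_i^*,\sigma(x^*))$ and every $\phi_i$ is $k$-smooth near $x_i^*$.

\begin{rmk}
Assumption \ref{as2} is that of \cite{Cai}. There the Lipschitz condition is stated for $\nabla f$ only. However, the proof invokes \cite[Theorem 11.4]{Khalil}, which asks for bounded second derivatives of the closed-loop vector field. That requirement corresponds to $k=2$.
\end{rmk}

With $\eta=\col(s,\lambda)\in\mathbb R^{2m}$ and $z=\col(x,\eta)$, define
\[
L_i(x_i,\eta)=f_i(x_i,s)+\lambda^T(\phi_i(x_i)-s),\qquad L=\sum_iL_i,\qquad
\varrho(z)=\sum_i\|\nabla_{x_i}L_i\|+\Big\|\sum_i\nabla_\eta L_i\Big\|.
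\]
Let $\lambda(x)=\frac1N\sum_i\nabla_2f_i(x_i,\sigma(x))$ and $\eta(x)=\col(\sigma(x),\lambda(x))$. This is the signal estimated in \cite{Cai}, and $\nabla f(x)=\nabla_xL(x,\eta(x))$. Put $\eta^*=\eta(x^*)$ and $z^*=\col(x^*,\eta^*)$, so that $\nabla L(z^*)=0$.

\begin{lem}\label{eb}
Under Assumptions \ref{as1}--\ref{as2}, on every bounded set there are $c,C>0$ such that
\[
\nabla f(x)^T(x-x^*)\ge c\|x-x^*\|^2,\qquad c\|z-z^*\|\le\varrho(z)\le C\|z-z^*\|.
\]
\end{lem}

\pf Let $l$ be a Lipschitz constant of $\nabla f$ near $x^*$. For $x$ near $x^*$, a gradient step of size $1/l$ gives
\[
f(x)-f(x^*)\ge\|\nabla f(x)\|^2/(2l)\ge\mu^2\|x-x^*\|^2/(2l).
\]
By convexity along rays from $x^*$, quadratic growth extends to any bounded set with a smaller constant. Since $\nabla f(x)^T(x-x^*)\ge f(x)-f(x^*)$, the first inequality follows.

Next, $\nabla_\lambda L=N(\sigma(x)-s)$ and $\nabla_sL=\sum_i\nabla_2f_i(x_i,s)-N\lambda$. By Assumption \ref{as1}, the quantities $\|s-\sigma(x)\|$, $\|\lambda-\lambda(x)\|$ and $\|\nabla f(x)\|$ are, in this order, at most $C\varrho(z)$. The first inequality then gives $\|x-x^*\|\le C\varrho(z)$, and hence $\|\eta-\eta^*\|\le C\varrho(z)$. The upper bound on $\varrho$ holds because $\nabla L$ is locally Lipschitz. \eop

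The graph enters through the following process. A \emph{schedule} is a sequence of agents, who broadcast in that order. Agent $i$ has a state $(h,R)$, consisting of a \emph{level} $h$ and a set $R$ with $i\in R\subsetneq\mathcal I$. The initial state is $(0,\{i\})$. When agent $i$ hears a sender in the state $(h',R')$, its state becomes
\begin{equation}\label{rule}
(h,R)\ \text{ if }h'<h,\qquad (h,R\cup R')\ \text{ if }h'=h,\qquad (h',R'\cup\{i\})\ \text{ if }h'>h.
\end{equation}
If the resulting set is $\mathcal I$, the level is raised by one and the set is reset to $\{i\}$. In particular, nobody reaches level $h+1$ before everybody has reached level $h$. Let $\Gamma_h$ be the least number of broadcasts after which some agent can have level $h$.

The level of a broadcast is the level of its sender. A broadcast has \emph{reached} an agent if the agent sent it, or received a broadcast from an agent whom it had reached by then.

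\begin{lem}\label{graph}
(a) The limit $\gamma=\gamma(\G)=\lim_h\Gamma_h/h$ exists, $N-1\le\gamma\le2(N-1)$, and $\gamma h-(N-1)\le\Gamma_h\le\gamma h$.

(b) There is an infinite schedule in which, for every $h$, level $h$ first appears after $\bar\Gamma_h$ broadcasts, where $|\bar\Gamma_h-\gamma h|\le N-1$.

(c) In any schedule, if agent $i$ has level at most $h$, then there is $i'\ne i$ such that no broadcast of $i'$ with level at least $h$ has reached $i$.
\end{lem}

\pf Order the states first by level and then by inclusion. The update is monotone in this order and commutes with shifts of all levels. When level $h$ first appears, each agent $i$ has a state at most $(h,\{i\})$. Hence at least $\Gamma_{h'}$ further broadcasts are needed for level $h+h'$. On the other hand, $N-1$ further broadcasts along an out-tree give each agent $i$ a state at least $(h,\{i\})$. Therefore
\[
\Gamma_h+\Gamma_{h'}\le\Gamma_{h+h'}\le\Gamma_h+\Gamma_{h'}+N-1.
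\]
Moreover $\Gamma_1=N-1$, since all agents but one must broadcast and an in-tree achieves this. Fekete's lemma gives $\gamma=\sup_h\Gamma_h/h=\inf_h(\Gamma_h+N-1)/h$, which proves (a).

In a shortest schedule for level $h'>h$, level $h$ appears after at most $\Gamma_{h'}-\Gamma_{h'-h}\le\gamma h+N-1$ broadcasts. As $h'\to\infty$, a subsequence of these schedules converges term by term, and its limit satisfies (b).

For (c), let $(h_0,R)$ be the state of $i$ and take $i'\notin R$. Levels do not decrease along a chain of broadcasts. A chain to $i$ from a broadcast of $i'$ with level at least $h_0$ would therefore have the constant level $h_0$, and it would put $i'$ into $R$. \eop

\section{Main Results}\label{sec3}
The algorithm is designed and analyzed first, and the lower bound follows. The design parameters are a rate $\beta>0$, an inter-event time $\tau>0$ and an integer $d\ge2$.

The computation consists of rounds $j=0,1,\dots$. In round $j$, each agent learns a common \emph{announcement} and computes a \emph{report}. Announcement $0$ is fixed, and announcement $j+1$ is a function of announcement $j$ and the $N$ reports.

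The rounds are carried by the schedule of Lemma \ref{graph}(b). An agent in the state $(j,R)$ holds announcement $j$ and the round-$j$ reports of the members of $R$, and this is what it broadcasts. Rule \eqref{rule} preserves this property, and no agent misses an announcement. \emph{Phase} $j$ consists of the broadcasts numbered $\bar\Gamma_j+1,\dots,\bar\Gamma_{j+1}$. There are fewer than $4N$ of them, their levels are at most $j$, and they are sent at the times $t_j,t_j+\tau,\dots$. Put $H=4N\tau$. By the time $t_j+H$, every agent knows announcement $j$.

The agents maintain a \emph{record} $\bar z=\col(\bar x,\bar\eta)$ and an integer \emph{grade} $p$, initially $\col(x(0),0)$ and $0$. Their values at the start of round $j$ are $\bar z_j$ and $p_j$. The $i$-th block of every decision vector stays with agent $i$, and all shared variables are part of the announcement. The control input and the triggering rule are
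\begin{align}
\dot x_i&=-2\beta\,(x_i-\bar x_i(t)),\label{ctrl}\\
t_{j+1}&=\min\{t\in\tau\mathbb Z:\ t\ge t_j+H,\ \ 2^{-p_j}\ge e^{-\beta t}\},\qquad t_0=0.\label{tc}
\end{align}
Here $\bar x_i(t)$, and likewise $\bar\eta_i(t)$, belongs to the latest record known to agent $i$. Every agent can evaluate \eqref{tc} by itself. Each real number that is newly placed in announcement $j$ or in a report of round $j$ is rounded to the nearest point of
\begin{equation}\label{prec}
\varepsilon_j\mathbb Z\cap[-1/\varepsilon_j,1/\varepsilon_j],\qquad \varepsilon_j=2^{-j-d^2(p_j+1)}.
\end{equation}
The rounds are built from the following four operations.

\emph{Test.} To test a candidate $z$, agent $i$ reports $\|\nabla_{x_i}L_i\|$, $\nabla_\eta L_i$ and its local models at $z$. The reports give a measured value $\hat\varrho$ of $\varrho(z)$. The candidate is accepted if $\hat\varrho\le2^{-p-1}$, and it is rejected otherwise. An accepted candidate becomes the record, and the grade becomes the largest integer $p'\le d(p+1)$ with $\hat\varrho\le2^{-p'}$. Each acceptance is followed by a model round and each rejection by a gradient block. The algorithm starts with a gradient block.

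\emph{Gradient block.} It uses an epoch number $\ell$, a counter $a$ and an iterate $y$, initially $2$, $0$ and $\Pi_2x(0)$. In its first round, the agents report $\phi_i(y_i)$, and $s$ is their average clipped by $\Pi_\ell$. In the second round, they report $\nabla_2f_i(y_i,s)$, and $\lambda$ is the clipped average. In the third round, they test $z=\col(y,s,\lambda)$. Whatever the verdict, they then set
\begin{equation}\label{gb}
(\ell,a,y)\leftarrow
\begin{cases}
\big(\ell,\ a+1,\ \Pi_\ell(y-\nabla_xL(z)/\ell)\big)&\text{if }\hat\varrho\le\ell(1-\ell^{-2})^a,\\
\big(\ell+1,\ 0,\ \Pi_{\ell+1}x(0)\big)&\text{otherwise.}
\end{cases}
\end{equation}

\emph{Local models.} For a polynomial map $g(v,w)$ with values in the space of $v$, define the polynomial map $\mathcal C[g](w)=v^d$ by the chord iteration
\begin{equation}\label{chord}
v^0=0,\qquad v^{l+1}=v^l-A^\dagger g(v^l,w),\qquad A=\partial_vg(0,0).
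\end{equation}
Let $P_i$ be the Taylor polynomial of degree $d-1$ of $\nabla L_i$ at the tested point, written in the increment of $x_i$ and the increment $\xi$ of $\eta$. If $L_i$ is not $d$ times continuously differentiable near that point, let $P_i=0$. Let $D_i$ be the $x_i$-$x_i$ block of the Jacobian of $P_i$ at $0$. Its smallest eigenvalue is the \emph{score} of agent $i$.

Express the increment of $x_i$ in an orthonormal eigenbasis of $D_i$ with nondecreasing eigenvalues. For $e\in\{0,m\}$, split it as $(\zeta_i,v)$, where $\zeta_i$ consists of the first $\min\{e,n_i\}$ coordinates. Put $w_i=(\zeta_i,\xi)$, and split the components of $P_i$ into $P_i^v$ and $P_i^w$ accordingly. Let $V_i^e=\mathcal C[P_i^v]$, and let $G_i^e$ consist of the terms of degree at most $d-1$ of $P_i^w(V_i^e(w_i),w_i)$. Agent $i$ reports its score and the coefficients of $G_i^0$ and $G_i^m$. These polynomials have at most $3m$ variables.

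\emph{Model round.} Let $J$ consist of the $\min\{m,N\}$ agents with the lowest reported scores at the newly accepted point $z$, with ties broken by index. Write $(G_i,V_i)=(G_i^m,V_i^m)$ for $i\in J$ and $(G_i,V_i)=(G_i^0,V_i^0)$ otherwise. From the reports, form a map $G$ of $w=((\zeta_i)_{i\in J},\xi)$. Its $\zeta_i$-component is that of $G_i$, and its $\xi$-component is the sum of those of all $G_i$. The announcement contains $J$ and $\hat w=\mathcal C[G]$, where \eqref{chord} is now applied in all variables. Agent $i$ extracts $\hat w_i=(\hat\zeta_i,\hat\xi)$ and takes the increment $(\hat\zeta_i,V_i(\hat w_i))$. Adding these increments and $\hat\xi$ to $z$ gives a point $z^+$, and $\Pi_\ell z^+$ is tested in the same round.

\begin{lem}\label{fast}
Let Assumptions \ref{as1}--\ref{as2} hold, and let problem \eqref{op} be $k$-smooth with $d-1<k\le d$. There are $r_0,C>0$ such that, if $\|z-z^*\|\le r\le r_0$ and all roundings involved have $\varepsilon_j\le r^k$, then $\|z^+-z^*\|\le Cr^k$.
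\end{lem}

\pf All bounds below are uniform in $z$, $J$ and the eigenbases, for small $r$.

1) Chord iteration: Suppose that $g$ has bounded degree and coefficients and that $A$ has a bounded inverse. Suppose also that $g(v^*,w^*)=O(r^k)$ at some point $(v^*,w^*)=O(r)$. On balls of radius $O(r)$, $\partial_vg=A+O(r)$. At $w=w^*$, induction on $l$ gives $\|v^{l+1}-v^*\|\le Cr\|v^l-v^*\|+Cr^k$. Since $g(0,0)=O(r)$, the iterates at $w=0$ are $O(r)$ as well. The first estimate and differentiation of \eqref{chord} at $w=0$ yield
\begin{equation}\label{ce}
\mathcal C[g](w^*)=v^*+O(r^k),\quad \mathcal C[g](0)=O(r),\quad \partial\,\mathcal C[g](0)=-A^{-1}\partial_wg(0,0)+O(r).
\end{equation}
The degree and coefficients of $\mathcal C[g]$ are bounded.

2) Eliminated blocks: Assumption \ref{as2} implies $\nabla^2f(x^*)\succeq\mu I$. By the chain rule, the quadratic forms of $\nabla^2f(x^*)$ and of the block-diagonal matrix $\nabla^2_{xx}L(z^*)$ agree on the kernel of the Jacobian of $\sigma$ at $x^*$. This kernel has codimension at most $m$, so $\nabla_{xx}^2L(z^*)$ has at most $m$ eigenvalues below $\mu$. By continuity, $D_1,\dots,D_N$ together have at most $m$ eigenvalues below $2\mu/3$.

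For $i\in J$, all eliminated eigenvalues are therefore at least $2\mu/3$. For $i\notin J$, one of the $m+1$ agents in $J\cup\{i\}$ has a score of at least $2\mu/3$. By the choice of $J$, the score of $i$ is at least $2\mu/3-r^k\ge\mu/2$. In both cases, $\partial_vP_i^v(0,0)$ has a bounded inverse. Thus $V_i$ and $G_i$ have bounded coefficients, and rounding changes those of $G_i$ by at most $r^k$.

3) Reduced system: Let $v_i^*$, $w_i^*$ and $w^*$ be the corresponding coordinates of $z^*-z$. Taylor's theorem gives $P_i(v_i^*,w_i^*)=\nabla L_i(x_i^*,\eta^*)+O(r^k)$. At $z^*$, each $\nabla_{x_i}L_i$ and the sum $\sum_i\nabla_\eta L_i$ vanish. Hence \eqref{ce} gives $V_i(w_i^*)=v_i^*+O(r^k)$. Truncation at degree $d-1$ costs $O(r^d)$, so $G(w^*)=O(r^k)$.

By the last two estimates in \eqref{ce}, $\partial G(0)$ is within $O(r)$ of the Schur complement of the eliminated coordinates in $\nabla^2L(z)$. The inverse of this complement is a principal submatrix of $\nabla^2L(z)^{-1}$ in orthonormal coordinates. It is bounded, because Lemma \ref{eb} shows that $\nabla^2L(z^*)$ is invertible. Step 1 therefore applies to $G$ and gives $\hat w=w^*+O(r^k)$, also after rounding. Finally, $V_i(\hat w_i)=v_i^*+O(r^k)$. \eop

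\begin{lem}\label{grade}
Under Assumptions \ref{as1}--\ref{as2},
\begin{equation}\label{lin}
j\le C(p_j+1),\qquad \|\bar z_j-z^*\|\le C2^{-p_j}\qquad\text{for all }j.
\end{equation}
If problem \eqref{op} is $k$-smooth with $d-1<k\le d$, then $p_{j+1}-p_j\to\infty$ and $p_j\ge ck^j$ for large $j$. None of these bounds depends on $\beta$ or $\tau$.
\end{lem}

\pf The contents of the rounds do not depend on $\beta$ or $\tau$, which proves the last claim.

1) There is a last epoch: Let $b_0=\|x(0)-x^*\|+1$, and consider an epoch with large $\ell$. Put $\theta=1-\ell^{-2}$, and let $y^a$ be the iterate of the block with counter $a$. This block has $j\ge3(\ell-2+a)$, so $\varepsilon_j\le2^{-\ell-a}$. Suppose that $\|y^a-x^*\|\le b_0\theta^a$, which holds for $a=0$. Then neither clipping nor saturation affects $s$, $\lambda$ or $\hat\varrho$, and $\col(s,\lambda)=\eta(y^a)+O(2^{-\ell-a})$. Here and below the constants do not depend on $\ell$ or $a$. By Lemma \ref{eb}, for large $\ell$,
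\[
\|y^a-\nabla f(y^a)/\ell-x^*\|\le(1-2c/\ell+C/\ell^2)^{1/2}\|y^a-x^*\|\le(1-2\ell^{-2})\|y^a-x^*\|.
\]
It follows that $\hat\varrho\le C\theta^a\le\ell\theta^a$ and
\[
\|y^{a+1}-x^*\|\le(1-2\ell^{-2})b_0\theta^a+C2^{-\ell-a}\le b_0\theta^{a+1}.
\]
By induction, such an epoch never ends. From now on, $\ell$ denotes the last epoch. All candidates lie in the box defined by $\Pi_\ell$.

2) Linear growth: Let $c=-\log_2(1-\ell^{-2})\in(0,1)$. By \eqref{gb}, the candidate with counter $a$ in the last epoch has $\hat\varrho\le\ell2^{-ca}$. Either it is accepted and the grade rises by at least one, or the grade already exceeds $ca-\log_2\ell-1$. By induction, the grade after this test is at least $ca-\log_2\ell-1$. Hence at most $C(p_j+1)$ gradient blocks precede round $j$. At most $p_j$ model rounds precede it, since each follows an acceptance. This proves the first bound in \eqref{lin}.

Since the candidates are bounded, $|\hat\varrho-\varrho(z)|\le C\varepsilon_j$ in all but finitely many tests. By \eqref{prec} and $p_{j+1}\le d(p_j+1)$,
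\begin{equation}\label{eps}
\varepsilon_{j+1}\le\varepsilon_j\le2^{-dp_{j+1}}.
\end{equation}
Thus $\varrho(\bar z_j)\le C2^{-p_j}$, where $C$ absorbs the finitely many exceptional records. Lemma \ref{eb} gives the second bound. In particular, $\bar z_j\to z^*$, so $z^*$ lies in the box and $\Pi_\ell$ does not increase distances to $z^*$.

3) Geometric growth: There are infinitely many acceptances. Consider one that results in a large grade $p$. By \eqref{lin} and \eqref{eps}, Lemma \ref{fast} applies with $r=C2^{-p}$, $C\ge1$. The next round thus measures $\hat\varrho\le C2^{-kp}$ and accepts with a grade of at least $kp-C$. Consequently, all later rounds are model rounds, and $p_{j+1}-C'\ge k(p_j-C')$ with $C'=C/(k-1)$. Both assertions follow because $p_j\to\infty$. \eop

\begin{thm}\label{upper}
Let $\G$ be strongly connected and let Assumptions \ref{as1}--\ref{as2} hold. For all $\beta,\tau>0$, $d\ge2$ and $x(0)$, algorithm \eqref{ctrl}--\eqref{chord} has the following properties, with constants $C_1,C_2$ that are independent of $\beta$ and $\tau$.

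(a) Any two broadcasts are at least $\tau$ apart. A broadcast at time $t$ has at most $C_0(1+t)$ bits, where $C_0$ depends only on $N,m,d,\beta,\tau$.

(b) With $\rho=\beta/(1+C_1\beta\tau)$,
\[
\|x(t)-x^*\|+\max_i\|\bar\eta_i(t)-\eta^*\|\le Ce^{-\rho t}\qquad\text{for all }t\ge0.
\]

(c) If problem \eqref{op} is $k$-smooth with $d-1<k\le d$, then (b) holds with $\rho=\beta$, and
\[
E(T)\le\gamma(\G)\log_k(1+\beta T)+C_2\qquad\text{for all }T\ge0.
\]
\end{thm}

\pf Write $\vartheta_j=p_j(\ln2)/\beta$. Rule \eqref{tc} gives
\begin{equation}\label{time}
\vartheta_j\le t_{j+1}\le\max\{t_j+H,\ \vartheta_j+\tau\}.
\end{equation}

1) Messages: The separation by $\tau$ holds by construction. The number of entries in a message is bounded in terms of $N,m,d$. In phase $j$, each entry has $O(j+d^2(p_j+1)+\log N)$ bits. Now $j\le t_j/H$, $p_j\le d(p_{j-1}+1)$ and $\vartheta_{j-1}\le t_j$. This proves (a).

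2) Convergence: Induction on \eqref{time} and then \eqref{lin} give
\[
t_{j+1}\le\vartheta_j+\tau+(j+1)H\le p_j(\ln2)/\rho+C
\]
for a suitable $C_1$. For $t\in[t_j+H,t_{j+1}+H]$, every agent uses a record of grade at least $p_j$. By \eqref{lin}, the error of this record is at most $C2^{-p_j}\le Ce^{-\rho t}$. Since $2\beta>\rho$, variation of constants in \eqref{ctrl} proves (b).

3) Smooth costs: By Lemma \ref{grade}, $\vartheta_j-\vartheta_{j-1}\ge H$ for large $j$. Then \eqref{time} gives $t_{j+1}-\vartheta_j\le\max\{t_j-\vartheta_{j-1},\tau\}$. Hence $t_{j+1}\le\vartheta_j+C$, and Step 2 applies with $\rho=\beta$. Moreover, $\beta t_{j+1}\ge p_j\ln2\ge ck^j$ for large $j$. At most $\log_k(1+\beta T)+C$ phases therefore start in $[0,T]$, with $C$ independent of $\beta$ and $\tau$. Lemma \ref{graph}(b) completes the proof. \eop

\begin{rmk}\label{merge}
A message above carries up to $N$ reports. This can be avoided by spreading each announcement along an out-tree and collecting the reports along an in-tree with the same root. A relay adds up the additive entries, keeps the $m$ entries with the lowest scores, and adds $G_i^0$ of each discarded entry to a running sum. The rounds are unchanged, and the number of entries per message depends only on $m$ and $d$. Theorem \ref{upper} then holds with $2(N-1)$ in place of $\gamma(\G)$.
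\end{rmk}

\begin{rmk}
Theorem \ref{upper} does not concern the algorithm of \cite{Cai}, and the two designs use different resources. The present one needs a common clock, and a schedule or a pair of trees that is fixed beforehand. Part (c) also uses local derivatives of order $d$. The constants $C_1$ and $C_2$ depend on the problem and on $x(0)$, and the transient is not claimed to be optimal.
\end{rmk}

The count in Theorem \ref{upper}(c) is now shown to be optimal. A \emph{protocol} on $\G$ has a clock period $\tau>0$, which may be arbitrarily small, and a polynomial $b(t)$ with nonnegative coefficients. At each time $t\in\{0,\tau,2\tau,\dots\}$, the agents take \emph{turns} in the order $1,\dots,N$. At its turn, an agent stays silent or broadcasts at most $b(t)$ bits. Its action and its decision $x_i(t)$ are arbitrary measurable functions of the time, its own cost, a shared random seed, and the messages received so far together with their turns.

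The algorithm above, started at $x(0)=0$, is such a protocol. Some limit on resolution is unavoidable, since one exact real number or event time can encode an entire cost function.

\begin{thm}\label{lower}
For every $N\ge2$ and $k\ge1$, there is a probability distribution on $k$-smooth problems of the form \eqref{ex} that satisfy Assumptions \ref{as1}--\ref{as2}, with the following property. For every strongly connected $\G$ and every protocol on $\G$, almost surely, either $x(t)$ does not converge exponentially to $x^*$, or, for all large $T$,
\[
E(T)\ge
\begin{cases}
\gamma(\G)\log_kT-C\ln\ln T&\text{if }k>1,\\
c\,T^{1/4}&\text{if }k=1.
\end{cases}
\]
\end{thm}

\pf The optimum is encoded by a path in a tree, and an agent is shown to learn only one step of this path per level.

1) Random costs: Let $M_j=\lceil\exp(k^{j/2})\rceil$ if $k>1$, and $M_j=2^{(j+1)^2}$ if $k=1$. Put
\[
\omega_j=\frac1{32N(j+1)^2},\qquad r_0=1,\qquad r_{j+1}=\frac{\omega_jr_j^k}{4M_j}.
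\]
Consider the tree in which a node $v$ of depth $j$ has the children $vg$, $g=0,\dots,N(M_j-1)$. Give the root the center $0$, and give $vg$ the center $q_{vg}=q_v+4r_{j+1}g$. The interval of radius $r_{j+1}$ about $q_{vg}$ lies within $r_j/32$ of $q_v$. By induction, the centers of depth $j$ are at least $4r_j$ apart.

Each agent $i$ receives a label $X_i(v)$ at each node $v$. The labels are independent, and they are uniform on $\{0,\dots,M_j-1\}$ at depth $j$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$, equals $1$ on $[-1/2,1/2]$, and has $|\psi'|\le4$. Define
\[
\Psi_i(q)=\sum_{j\ge0}\ \sum_{v\text{ of depth }j}4r_{j+1}X_i(v)\,\psi\Big(\frac{q-q_v}{r_j}\Big),\qquad S_i(q)=q-2N\Psi_i(q).
\]
Let $d=\lceil k\rceil$ and $\alpha=k-d+1$. The terms of depth $j$ have disjoint supports, so the $l$-th derivative of their sum is at most $C\omega_jr_j^{k-l}$ for $l\le d$. Interpolation between $l=d-1$ and $l=d$ bounds the $\alpha$-H\"older constant of the $(d-1)$-th derivative by $C\omega_j$. Summing over $j$ shows that $\Psi_i$ has an $\alpha$-H\"older derivative of order $d-1$. Its Lipschitz constant is at most $4\sum_j\omega_j\le1/(4N)$.

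The difference quotients of $S_i$ thus lie in $[1/2,3/2]$, and $S_i^{-1}$ has the same regularity as $S_i$. Hence $c_i(x_i)=\int_0^{x_i}S_i^{-1}$ is $k$-smooth and strongly convex, with a Lipschitz derivative. Take $\phi_i(x_i)=x_i$ and $f_i=c_i(x_i)+\sigma x_i/2$. This is \eqref{ex} with $\pi_0=0$ and $\pi_1=1/2$, and Assumptions \ref{as1}--\ref{as2} hold.

Starting from the root $v_0$, put $g_j=\sum_iX_i(v_j)$ and $v_{j+1}=v_jg_j$. Let $q^*=\lim_jq_{v_j}=\sum_j4r_{j+1}g_j$. Then $|q^*-q_{v_j}|\le r_j/32$ for every $j$, so $\sum_i\Psi_i(q^*)=q^*$. At $x_i=S_i(q^*)$, one has $\sigma=-q^*$ and $\partial f/\partial x_i=c_i'(x_i)+\sigma=0$. Therefore $x_i^*=S_i(q^*)$. Since $c_1'$ is $2$-Lipschitz,
\begin{equation}\label{decode}
|x_1-x_1^*|<r_j/2\quad\Longrightarrow\quad q_{v_j}\text{ is the center of depth $j$ nearest to }c_1'(x_1).
\end{equation}

2) Fixed schedules: Consider a deterministic protocol whose broadcasting turns form a fixed finite set, and whose list of messages takes at most $e^K$ values. Its broadcasts have levels given by \eqref{rule}, and these do not depend on the labels. Fix a depth $j_0$. For $h\ge0$ and $j=j_0+h$, use the following notation:
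\begin{itemize}
\item $F_j$ is the list of all agents' labels at $v_0,\dots,v_{j-1}$;
\item $X_i^v$ is the labeling of agent $i$ on the subtree rooted at $v$;
\item $X_{-i}$ is the collection of all labels of the agents other than $i$;
\item $Z_i^h$ is the list of messages sent by $i$ at levels below $h$, and $U_i^h=(X_{-i},Z_i^h,F_j)$.
\end{itemize}
Let $\delta_h$ be the maximum over $i$ of the expected total variation distance between the law of $X_i^{v_j}$ given $U_i^h$ and the uniform law. Then $\delta_0=0$. The claim is that
\begin{equation}\label{ind}
\delta_{h+1}\le\delta_h+\sqrt{K/M_j}.
\end{equation}

Fix $i$. Let $Y$ list the messages sent or received by $i$, up to and including its last broadcast of level at most $h$. If there is no such broadcast, $Y$ is empty. Put $W=(Y,F_j,X_i(v_j))$. Let $\Delta_g(W)\in[0,1]$ be the total variation distance between the law of $X_i^{v_jg}$ given $W$ and the uniform law. Three facts are needed.

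First, $Y$ contains $Z_i^{h+1}$ and can be reconstructed from $(X_{-i},Z_i^{h+1})$. So $U_i^{h+1}$ and $(X_{-i},W)$ determine each other. Fixing $W$ imposes one condition on $X_i$ and a separate condition on $X_{-i}$. Indeed, each side must produce its part of $Y$ in response to the other side's part, and each must have the prescribed labels. Thus $X_i$ and $X_{-i}$ are independent given $W$. Since $g_j$ is a function of $(X_{-i},W)$, the term of $\delta_{h+1}$ for agent $i$ equals $\mathbb E\,\Delta_{g_j}(W)$.

Second, given $(F_j,X_i(v_j))$, the labelings $X_i^{v_jg}$ of the different children are independent and uniform. Pinsker's inequality bounds the squared total variation distance by half the relative entropy, and mutual information is superadditive over independent variables \cite{CT}. Since the entropy of $Y$ is at most $K$,
\[
\sum_g\mathbb E\,\Delta_g(W)^2\le\frac12\sum_gI\big(X_i^{v_jg};Y\mid F_j,X_i(v_j)\big)\le\frac K2.
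\]

Third, apply Lemma \ref{graph}(c) at the last broadcast in $Y$. It gives $i'\ne i$ such that $Y$ can be computed from $(X_{-i'},Z_{i'}^h)$. If $Y$ is empty, any $i'\ne i$ will do. Hence $W$ and $g_j-X_{i'}(v_j)$ are functions of $U_{i'}^h$. Replacing the conditional law of $X_{i'}(v_j)$ given $U_{i'}^h$ by the uniform law changes $\mathbb E\,\Delta_{g_j}(W)$ by at most $\delta_h$. After this replacement, $g_j$ is conditionally uniform on $M_j$ children.

The Cauchy--Schwarz inequality now gives
\[
\mathbb E\,\Delta_{g_j}(W)\le\delta_h+\Big(\frac1{M_j}\sum_g\mathbb E\,\Delta_g(W)^2\Big)^{1/2},
\]
which proves \eqref{ind}.

Suppose that there are fewer than $\Gamma_{h+1}$ broadcasts. Then agent $1$ ends with level at most $h$. By Lemma \ref{graph}(c), all that it knows is a function of $U_{i'}^h$ for some $i'\ne1$. Given $U_{i'}^h$, a guess of $v_{j+1}$ is correct for at most one value of $X_{i'}(v_j)$. Therefore, for $K\ge1$,
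\begin{equation}\label{guess}
\Pr(\text{agent $1$ guesses }v_{j_0+h+1})\le\delta_h+1/M_j\le(h+1)\sqrt{K/M_{j_0}}.
\end{equation}

3) Event-dependent schedules: Take an arbitrary protocol. By Fubini's theorem, its seed may be fixed. The numbers $\Lambda_j=\ln(1/r_j)$ satisfy $\Lambda_{j+1}=k\Lambda_j+\ln(4M_j/\omega_j)$. So $\Lambda_j=\Theta(k^j)$ if $k>1$, and $\Lambda_j=\Theta(j^3)$ if $k=1$. For a large integer $D$, set
\[
T_D=D\Lambda_{D+1},\qquad
j_0=\begin{cases}\lceil6\log_kD\rceil&\text{if }k>1,\\ \lceil D/2\rceil&\text{if }k=1,\end{cases}
\qquad h=D-j_0.
\]
Let $\mathcal B_D$ be the event that $E(T_D)<\Gamma_{h+1}$ and $|x_1(T_D)-x_1^*|<r_{D+1}/2$.

For each set $\Sigma$ of fewer than $\Gamma_{h+1}$ turns in $[0,T_D]$, modify the protocol as follows. Outside $\Sigma$, the agents are silent. At a turn in $\Sigma$, the agent sends the prescribed string, or the empty string if silence is prescribed. Whenever the original protocol broadcasts exactly at $\Sigma$, the two runs coincide up to $T_D$.

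Step 2 applies to each modified protocol with $K=2N(D+1)(b(T_D)+1)$, because $\Gamma_{h+1}\le2N(D+1)$. There are $\exp(O(D\ln T_D))$ sets $\Sigma$. By \eqref{decode}, \eqref{guess} and a union bound,
\[
\Pr(\mathcal B_D)\le\exp(O(D\ln T_D))\,M_{j_0}^{-1/2}.
\]
For $k>1$, this is at most $\exp(O(D^2)-D^3/2)$. For $k=1$, it is at most $\exp(O(D\ln D))\,2^{-D^2/8}$. By the Borel--Cantelli lemma, almost surely only finitely many $\mathcal B_D$ occur.

4) Counting: If the convergence is exponential, at any rate and with any constant, then $|x_1(T_D)-x_1^*|<r_{D+1}/2$ for large $D$. Almost surely on this event, for large $D$,
\[
E(T_D)\ge\Gamma_{h+1}\ge\gamma(\G)(D-j_0)-(N-1).
\]
Let $T_D\le T<T_{D+1}$. If $k>1$, then $D-j_0\ge\log_kT-O(\ln\ln T)$. If $k=1$, then $D-j_0\ge cT^{1/4}$. Since $E$ is nondecreasing, the theorem follows. \eop

\begin{rmk}
For $k>1$, Theorems \ref{upper} and \ref{lower} show that exponential convergence costs $(\gamma(\G)+o(1))\log_kT$ broadcasts. The leading term depends on the graph and the smoothness alone. The rate $\beta$ enters the upper bound only through an additive term $\gamma(\G)\log_k\beta$. For $k=1$, the bounds $cT^{1/4}$ and $O(T)$ do not match, but they show that the smoothness hypothesis of Theorem \ref{upper}(c) cannot be dropped.
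\end{rmk}

\section{Case studies}\label{sec4}
The bounds are now evaluated for DERs with the costs \eqref{ex}, where each $c_i$ is strongly convex and $k$-smooth. Assumptions \ref{as1}--\ref{as2} then hold. Theorem \ref{lower} applies to every price $\pi_0-\pi_1\sigma$, including the price $200-0.1N\sigma$ of \cite{Cai}. Indeed, replacing the costs in its proof by $2\pi_1c_i(x_i)+\pi_0x_i$ only multiplies each $f_i$ by $2\pi_1$.

Suppose first that $\G$ is undirected and has a Hamiltonian path, as lines, rings, grids and complete graphs do. Let all agents but the last broadcast in order along the path. The last agent gains a level and starts the next sweep in the opposite direction. Hence $\gamma(\G)=N-1$. The same holds for a directed Hamiltonian cycle, around which the sweeps continue. Reports can be merged along these routes as in Remark \ref{merge}, so the optimal count is attained with a number of entries per message that is independent of $N$. For four DERs on a ring and $k=2$, the optimal count is $(3+o(1))\log_2T$. Asymptotically, doubling the number of correct digits costs three broadcasts in the whole network.

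Suppose next that $\G$ is an undirected star with $N\ge4$. A broadcast by the center followed by one from each leaf gains a level, so $\gamma(\G)\le N$. Conversely, when a level $j\ge1$ first appears, at most one leaf has it. If level $j+1$ appeared only $N-1$ broadcasts later, then every agent except the finishing one would broadcast exactly once, at level $j$. The center would broadcast last or not at all. At least two leaves would thus have level $j$ without hearing from the center, which is impossible. Hence $\gamma(\G)=N$, and four DERs on a star need $(4+o(1))\log_2T$ broadcasts for $k=2$.

\section{Conclusion}\label{sec5}
An event-triggered algorithm for aggregative optimization has been given that converges globally and exponentially on every strongly connected digraph, with finite-bit messages and a prescribed inter-event time. For $k$-smooth costs with $k>1$, it uses $\gamma(\G)\log_kT+O(1)$ broadcasts, and no protocol improves the leading term. The dependence of the additive constant on the conditioning of the problem remains to be determined, as does the optimal count on time-varying graphs.

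\end{document}
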